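\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bPr}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\GOE}{\mathsf{GOE}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{\mathsf{Var}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclareMathOperator{\gtr}{tr}
\DeclareMathOperator{\up}{\mathsf{up}}
\DeclareMathOperator{\low}{\mathsf{low}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\normop}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Dimension-Free Bounds\\ for Generalized First-Order Methods via Reflections}
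\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Reeves's theorem that a generalized first-order method with a Gaussian matrix and Lipschitz, non-separable nonlinearities can be coupled to its state evolution with an error that does not depend on the dimension. The proof uses a new coupling. At each step, the matrix and a fresh noise vector are reflected together across the linear subspace $\{(H,z) : Hu=z\}$, where $u$ is the current query. Reflections preserve Gaussian measure, so the matrix remains exactly Gaussian and independent of the past. As a result, we need no Gaussian conditioning formula, no Gram--Schmidt process, and no perturbation theory for Cholesky factors. The Onsager correction comes out of a telescoping sum. The same coupling also gives Reeves's quantitative bound for mismatched parameters.
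\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Gradient descent, approximate message passing (AMP), and many related algorithms use their data only through matrix-vector products. A common model for them is the generalized first-order method
\begin{align}
x_t = A f_t(x_{<t}) + g_t(x_{<t}), \qquad t \in [T], \label{eq:xt}
\end{align}
where $x_{<t}=(x_1,\dots,x_{t-1})$ and $f_t,g_t\colon(\bbR^n)^{t-1}\to\bbR^n$. In particular, $f_1$ and $g_1$ are constants. Throughout, $A\sim\GOE(n)$. That is, $A$ is symmetric, and its entries on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ elsewhere.

State evolution predicts that the iterates behave like the simpler process
\begin{align}
y_t = m_t(y_{<t}) + w_t, \qquad t \in [T], \label{eq:yt}
\end{align}
in which $(w_t)$ is a centered Gaussian process with $\cov(w_s,w_t)=\Sigma_{st}\Id_n$. Reeves proved the following strong form of this prediction. The iterates typically have norm of order $\sqrt n$, while the error is of order one.

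\begin{theorem}[Dimension-Free Upper Bound {\cite[Theorem~1]{reeves}}]\label{thm:main}
Let $f_t$ and $g_t$ be $L$-Lipschitz for every $t\in[T]$, let $(m,\Sigma)$ be given by the state evolution in Definition~\ref{def:SE}, and suppose that $\Sigma$ is positive definite. Then \eqref{eq:xt} and \eqref{eq:yt} can be coupled so that
\begin{align*}
\bPr\Big[\max_{t\in[T]}\norm{x_t-y_t}\ge C\sqrt r\Big]\le 2e^{-r} \qquad\text{for all } 0\le r\le n.
\end{align*}
The constant $C$ depends only on $T$, $L$, and the extreme eigenvalues of $\Sigma$.
\end{theorem}

The purpose of this paper is to give a simpler proof. The difficulty in \eqref{eq:xt} is that each query vector depends on $A$. The usual remedy, followed in \cite{reeves}, is to condition on the part of $A$ that has been seen. The rest of the matrix is random only on the orthogonal complement of the earlier queries. One must therefore orthonormalize the queries, compute a degenerate conditional law, and finally undo the orthonormalization by a perturbation argument.

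We instead replace the part of the matrix that has been seen. One reflection extracts a standard Gaussian vector from the matrix and puts fresh noise in its place. The result is again a full GOE matrix, independent of everything extracted so far, so the next query can be an arbitrary vector. Each reflection changes the matrix by a term of rank at most two, and adding up these terms leads back to $A$.

\paragraph{Outline of contributions:}
\begin{enumerate}
\item \textbf{Coupling by Reflections:} We construct a coupling whose marginals are correct by orthogonal invariance alone (Theorem~\ref{thm:coupling}). The queries need not be normalized, orthogonal, or linearly independent.

\item \textbf{A Short Proof of Theorem~\ref{thm:main}:} The proof occupies Sections~\ref{sec:pf_coupling}--\ref{sec:pf_main} and uses the short Lemmas~\ref{lem:square} and~\ref{lem:stability}. Its only outside inputs are Gaussian concentration and the standard bound on $\normop{A}$.

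\item \textbf{Explicit Bounds for General Parameters:} To show that nothing is lost, we also obtain the bound of \cite[Theorem~5]{reeves}, which allows arbitrary $(m,\Sigma)$ and tracks every parameter (Theorem~\ref{thm:refined}). This part is not needed for Theorem~\ref{thm:main}.
\end{enumerate}

\paragraph{Notation}
The Euclidean and Frobenius norms are written $\norm{\cdot}$, and all Lipschitz constants refer to them. The spectral norm is $\normop{\cdot}$, and $\kappa(\Sigma)$ is the condition number of $\Sigma$. We write $a\lesssim b$ if $a\le cb$ for a universal constant $c$. For a square matrix $V$, we let $\up(V)$ and $\low(V)$ be its upper and lower triangular parts, each with the \emph{diagonal halved}. Thus $V=\up(V)+\low(V)$.

\section{Background}

\subsection{State Evolution}

We recall how the parameters of \eqref{eq:yt} are matched to \eqref{eq:xt}.

\begin{definition}[State Evolution {\cite[Definition~1]{reeves}}]\label{def:SE}
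For $t=1,\dots,T$ in turn, set
\begin{subequations}
\begin{align}
\Sigma_{st}=\Sigma_{ts} &= \tfrac1n\,\E\ip{f_s(y_{<s})}{f_t(y_{<t})}, && s\le t,\\
b_{st} &= \tfrac1n\sum_{k\le t}[\Sigma_{\le t}^{+}]_{ks}\,\E\ip{w_k}{f_t(y_{<t})}, && s<t, \label{eq:bst}\\
m_t &= g_t+\sum_{s<t}b_{st}f_s.
\end{align}
\end{subequations}
Here $\Sigma_{\le t}^+$ is the pseudoinverse of the leading $t\times t$ block of $\Sigma$. In this paper it is always a true inverse.
\end{definition}

\begin{remark}
In \cite[Definition~1]{reeves} the sum in \eqref{eq:bst} is printed with upper limit $s$. This is a misprint: the proofs in that paper use the full sum, and the theorem requires it. For example, take $T=2$, $g_1=g_2=0$, $f_1=\one$ (the all-ones vector), and $f_2(x_1)=\one+x_1$. Then $\frac1n\ip{\one}{x_2}\to1$ and $\frac1n\ip{\one}{y_2}\to b_{12}$ in probability. The full sum gives $b_{12}=1$, whereas the truncated sum gives $b_{12}=2$.
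\end{remark}

\subsection{Connection with Related Work}

AMP was introduced in \cite{dmm}, and generalized first-order methods in \cite{cmw}. State evolution was proved by the conditioning technique of Bolthausen~\cite{bolthausen14} and Bayati and Montanari~\cite{bm}, and it was extended to non-separable functions in \cite{bmn}. The following works are the most relevant here.

\begin{itemize}
\item Reeves~\cite{reeves} is the closest. We keep his overall plan, which is to query the matrix along $(y_t)$, show that $(y_t)$ nearly solves \eqref{eq:xt}, and conclude by stability. We also keep his use of Lipschitz concentration for Gram matrices. What we replace is the coupling and its analysis. His argument uses Gram--Schmidt with a separate rule for dependent queries, a conditioning lemma for adaptive linear observations, a Kronecker-product covariance calculation, and the Cholesky perturbation bound of Edelman and Mascarenhas~\cite{em}. None of these is used below, and no result of \cite{reeves} is assumed.

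\item Bolthausen~\cite{bolthausen18} modifies the interaction matrix recursively by low-rank terms. Those updates remove explored orthonormal directions and leave a degenerate Gaussian matrix. Ours have a similar algebraic form, but they preserve the law of the matrix.

\item Lu~\cite{lu}, Li and Wei~\cite{lw}, and Chen, Shen, and Xu~\cite{csx} represent the iterates exactly in terms of independent Gaussian vectors. All three orthonormalize the queries. Lu does this with Householder reflections of $\bbR^n$. Our reflections act on a different space, that of matrix-vector pairs, and they exchange randomness between the two components.

\item Panahi~\cite{panahi} and Bosch~\cite{bosch} avoid conditioning by means of Gaussian interpolation. Their conclusions are of a different kind from Theorem~\ref{thm:main}. The former obtains an identity in law for perturbed dynamics, and the latter obtains rates for observables of smooth row-separable dynamics.

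\item It is classical that orthogonal maps chosen from the past preserve Gaussian noise. The reflection coupling of diffusions~\cite{lr}, for instance, rests on this fact. Our contribution is the choice of subspace and the identities that follow from it.
\end{itemize}

\section{Main Results}\label{sec:results}

In this section $(m,\Sigma)$ need not be matched to $(f,g)$. We assume that all functions are measurable and that $\Sigma$ is positive definite, and we fix an upper triangular matrix $\Omega$ with $\Sigma=\Omega^\top\Omega$. Capital letters collect columns, so that $X=[x_1,\dots,x_T]$ and $F(X)=[f_1,f_2(x_1),\dots,f_T(x_{<T})]$. The two processes become
\begin{align}
X=AF(X)+G(X), \qquad Y=M(Y)+W, \qquad W=Z\Omega, \label{eq:matrix}
\end{align}
where $Z\in\bbR^{n\times T}$ has independent standard Gaussian entries. We regard $Y$ as a function of $Z$ and define the \emph{queries}
\begin{align}
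U=[u_1,\dots,u_T]\coloneqq n^{-1/2}F(Y)\,\Omega^{-1}. \label{eq:U}
\end{align}
Since $\Omega$ and $\Omega^{-1}$ are upper triangular, each $u_t$ is a fixed function of $z_{<t}$.

\subsection{Coupling Construction}

Let $\cV$ be the space of pairs $(H,z)$, where $H$ is a symmetric $n\times n$ matrix and $z\in\bbR^n$. Equip it with the inner product
\begin{align*}
\ip{(H,z)}{(H',z')}=\tfrac12\gtr(HH')+\ip{z}{z'}.
\end{align*}
A random pair is standard Gaussian in $\cV$ exactly when $n^{-1/2}H\sim\GOE(n)$ and $z$ is an independent standard Gaussian vector. For $u\in\bbR^n$, let $R_u\colon\cV\to\cV$ be the orthogonal reflection across the subspace
\begin{align*}
\cV_u\coloneqq\{(H,z)\in\cV : Hu=z\}.
\end{align*}
In other words, $R_u$ is the identity on $\cV_u$ and minus the identity on $\cV_u^\perp$.

\begin{definition}[Coupling Construction]\label{def:coupling}
Let $\xi_1,\dots,\xi_T$ be standard Gaussian vectors in $\bbR^n$, independent of each other and of $A$. Starting from $H_0=\sqrt n\,A$, set
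\begin{align*}
(H_t,z_t)=R_{u_t}(H_{t-1},\xi_t), \qquad t=1,\dots,T,
\end{align*}
where $u_t=u_t(z_{<t})$ is given by \eqref{eq:U}. Generate $X$ from $A$ and $Y$ from $Z$ according to \eqref{eq:matrix}.
\end{definition}

\begin{theorem}\label{thm:coupling}
The variables $H_T,z_1,\dots,z_T$ are independent, $H_T$ has the same law as $H_0$, and each $z_t$ is standard Gaussian. Hence Definition~\ref{def:coupling} couples \eqref{eq:xt} and \eqref{eq:yt}. Moreover, with $\Xi=[\xi_1,\dots,\xi_T]$, $D\coloneqq Z-\Xi$, and $\Delta\coloneqq U^\top U-\Id$,
\begin{subequations}\label{eq:identities}
\begin{align}
H_0U &= Z+D\up(\Delta)+U\up(D^\top U), \label{eq:first}\\
H_TU &= \Xi-D\low(\Delta)-U\low(D^\top U). \label{eq:last}
\end{align}
\end{subequations}
\end{theorem}

Since $\up(D^\top U)=Z^\top U-\Xi^\top U-\low(D^\top U)$, the first identity can be rewritten as
\begin{align}
H_0U-Z-UZ^\top U = D\up(\Delta)-U\low(D^\top U)-U\,\Xi^\top U. \label{eq:error}
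\end{align}
On the left, $Z$ is the Gaussian field and $UZ^\top U$ is the Onsager term. For matched parameters we will see that each term on the right is of order one. The role of \eqref{eq:last} is to control $\Xi^\top U$.

\subsection{Non-Asymptotic Upper Bounds}

Theorem~\ref{thm:main} follows from \eqref{eq:last} and \eqref{eq:error} by entrywise estimates. Estimating the same terms in the spectral norm gives explicit constants. The next result requires no regularity of the functions.

\begin{theorem}\label{thm:general}
Let $T\le n$ and $0\le r\le n$. Under the coupling of Definition~\ref{def:coupling}, with probability at least $1-e^{-r}$,
\begin{align*}
\normop{H_0U-Z-UZ^\top U}\lesssim \sqrt T+\sqrt r+\log_2(2T)\sqrt n\,\normop{\Delta}.
\end{align*}
\end{theorem}

For Lipschitz functions, we measure the mismatch between $(f,g)$ and $(m,\Sigma)$ as in \cite{reeves}, through the matrices
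\begin{align*}
B\coloneqq\tfrac1n\Sigma^{-1}\E[W^\top F(Y)], \qquad S\coloneqq\E[U^\top U].
\end{align*}

\begin{theorem}\label{thm:refined}
Let $T\le n$ and $0\le r\le n$, and let $f_t,g_t,m_t$ have Lipschitz constants $L_f,L_g,L_m$ for every $t\in[T]$. Under the coupling of Definition~\ref{def:coupling}, with probability at least $1-5e^{-r}$,
\begin{align*}
\norm{X-Y}\lesssim(1+4L_f+L_g)^{T-1}\big(\psi_1+\Lambda\psi_2+\Lambda^3(\sqrt T+\sqrt r)\big)\norm{\Omega},
\end{align*}
where
\begin{align*}
\Lambda&\coloneqq\log_2(2T)+\sqrt T\,(L_f+L_g+L_m)(1+L_m)^{T-1}\kappa(\Sigma)^{1/2},\\
\psi_1&\coloneqq\E\norm{M(Y)-G(Y)-F(Y)B}\big/\norm{\Omega},\\
\psi_2&\coloneqq\sqrt n\,\normop{S-\Id}.
\end{align*}
\end{theorem}

\begin{remark}
The bound in \cite[Theorem~5]{reeves} is the same, except that each Frobenius norm on the right, including those in $\psi_1$, is replaced by the sum of the column norms. This replacement can only increase $\norm{\Omega}$ and $\psi_1\norm{\Omega}$. Thus our coupling satisfies that bound as well.
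\end{remark}

\section{Proofs of Main Results}

\subsection{Proof of Coupling Construction (Theorem~\ref{thm:coupling})}\label{sec:pf_coupling}

\paragraph{One Reflection.}
The subspace $\cV_u$ is the kernel of the map $(H,z)\mapsto Hu-z$. The adjoint of this map is $d\mapsto(du^\top+ud^\top,-d)$, and its range is $\cV_u^\perp$. The difference of a point and its reflection lies in $\cV_u^\perp$, and their midpoint lies in $\cV_u$. With $d_t=z_t-\xi_t$ and $\bar H_t=\frac12(H_{t-1}+H_t)$, these two facts say that
\begin{align}
H_{t-1}-H_t=d_tu_t^\top+u_td_t^\top, \qquad \bar H_tu_t=\tfrac12(\xi_t+z_t). \label{eq:step}
\end{align}
Solving gives $d_t=2\big((1+\norm{u_t}^2)\Id+u_tu_t^\top\big)^{-1}(H_{t-1}u_t-\xi_t)$, so the construction is measurable. (When $\norm{u_t}=1$, the reflection swaps the components of $H_{t-1}u_t$ and $\xi_t$ orthogonal to $u_t$.)

\paragraph{Distribution.}
Suppose that $H_{t-1}$ has the law of $H_0$ and is independent of $z_{<t}$, as is the case for $t=1$. Both are functions of $(A,\xi_{<t})$, so the pair $(H_{t-1},\xi_t)$ is standard Gaussian in $\cV$ and independent of $z_{<t}$. The map $R_{u_t}$ is orthogonal and is determined by $z_{<t}$. Therefore $(H_t,z_t)$ is also standard Gaussian in $\cV$ and independent of $z_{<t}$. The distributional claims follow by induction.

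\paragraph{Telescoping.}
By the first equation in \eqref{eq:step},
\begin{align*}
H_0=\bar H_t+\sideset{}{'}\sum_{s\le t}(d_su_s^\top+u_sd_s^\top), \qquad
H_T=\bar H_t-\sideset{}{'}\sum_{s\ge t}(d_su_s^\top+u_sd_s^\top),
\end{align*}
where the prime means that the term $s=t$ is halved. Apply these matrices to $u_t$, use the second equation in \eqref{eq:step}, and collect the columns:
\begin{align*}
H_0U&=\tfrac12(\Xi+Z)+D\up(U^\top U)+U\up(D^\top U),\\
H_TU&=\tfrac12(\Xi+Z)-D\low(U^\top U)-U\low(D^\top U).
\end{align*}
This is \eqref{eq:identities}, because $D\up(\Id)=D\low(\Id)=\frac12(Z-\Xi)$. \qed

\subsection{Reduction to the Residual}\label{sec:reduction}

Let $f_t,g_t,m_t$ have Lipschitz constants $L_f,L_g,L_m$, and put $\Gamma\coloneqq\E[Z^\top U]$. The definitions give
\begin{align}
B=n^{-1/2}\,\Omega^{-1}\Gamma\Omega, \qquad F(Y)B=U\Gamma\Omega, \qquad \normop{\Gamma}\le\sqrt{n\normop{S}}, \label{eq:Gamma}
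\end{align}
where the last bound is the Cauchy--Schwarz inequality applied to $a^\top\Gamma b=\E\ip{Za}{Ub}$. Since $AF(Y)=H_0U\Omega$, the residual of $Y$ in the recursion \eqref{eq:xt} is
\begin{align*}
Y-AF(Y)-G(Y)=\big(M(Y)-G(Y)-F(Y)B\big)-(H_0U-Z-U\Gamma)\,\Omega.
\end{align*}
The residual of $X$ is zero, so Lemma~\ref{lem:stability} with $h_t=Af_t+g_t$ yields
\begin{align}
\norm{X-Y}&\le(1+\normop{A}L_f+L_g)^{T-1}\notag\\
&\quad\times\Big(\norm{M(Y)-G(Y)-F(Y)B}+\normop{H_0U-Z-U\Gamma}\norm{\Omega}\Big). \label{eq:reduction}
\end{align}
The same lemma with $h_t=m_t$ shows that $Z\mapsto Y$ is Lipschitz with constant $(1+L_m)^{T-1}\normop{\Omega}$. As $F$ is $\sqrt TL_f$-Lipschitz,
\begin{align}
Z\mapsto\sqrt n\,U \quad\text{is Lipschitz with constant}\quad \sqrt T\,L_f(1+L_m)^{T-1}\kappa(\Sigma)^{1/2}. \label{eq:LipU}
\end{align}

\subsection{Proof of Dimension-Free Upper Bound (Theorem~\ref{thm:main})}\label{sec:pf_main}

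We use the coupling of Definition~\ref{def:coupling}. In this proof, $O(a)$ denotes a scalar or matrix of norm at most $Ca$, where $C$ depends only on $T$, $L$, and the extreme eigenvalues of $\Sigma$.

\paragraph{Matched Parameters.}
Definition~\ref{def:SE} gives $S=\Id$ and shows that each $m_t$ is Lipschitz. For $s\ge t$, the vector $z_s$ is independent of $u_t$. Hence $\Gamma$ is strictly upper triangular, and by \eqref{eq:Gamma} so is $B$. The first $t$ entries in column $t$ of the equation $\Sigma B=\frac1n\E[W^\top F(Y)]$ then show that $B_{st}=b_{st}$ for $s<t$. Thus
\begin{align*}
M=G+FB.
\end{align*}
By \eqref{eq:Gamma} we have $\normop{B}\le\kappa(\Sigma)^{1/2}$. We may therefore take $L_m=O(1)$, and the constant in \eqref{eq:LipU} is $O(1)$.

\paragraph{High Probability Bounds.}
The theorem is trivial for $r\le\ln2$. Fix $\ln2<r\le n$ and define $\tau>0$ by $\tau^2=2r+2\ln(13T^2)$, so that $\tau=O(\sqrt r)$. We use the following tail bounds, each of which fails with probability at most $2e^{-\tau^2/2}$.
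\begin{enumerate}
\item By Lemma~\ref{lem:gauss}(b), $\normop{A}=O(1)$. By Lemma~\ref{lem:square}, $\Xi=O(\sqrt n)$.

\item Each column of $[Z,\sqrt n\,U]$ is an $O(1)$-Lipschitz function of $Z$ with mean squared norm $n$. For every two columns $p,q$, possibly equal, apply Lemma~\ref{lem:square} to $p+q$ and $p-q$. Polarization gives $\ip pq=\E\ip pq+O(\sqrt{nr})$. Consequently,
\begin{align*}
\Delta=O(\sqrt{r/n}), \qquad Z^\top U=\Gamma+O(\sqrt r), \qquad U=O(1), \qquad Z=O(\sqrt n).
\end{align*}

\item For $s\ge t$, each of $z_s$ and $\xi_s$ is a standard Gaussian vector independent of $u_t$. So $|\ip{z_s}{u_t}|$ and $|\ip{\xi_s}{u_t}|$ are at most $\tau\norm{u_t}$, and $\low(D^\top U)=O(\sqrt r)$.

\item The matrix $H_T$ is independent of $U$. Given $U$, the variable $\ip{u_s}{H_Tu_t}$ is centered Gaussian with variance at most $2\norm{u_s}^2\norm{u_t}^2$. So it is at most $\sqrt2\,\tau\norm{u_s}\norm{u_t}$ in absolute value, and $U^\top H_TU=O(\sqrt r)$.
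\end{enumerate}
There are at most $2+8T^2+2T^2+T^2\le13T^2$ tail bounds in this list. They hold simultaneously with probability at least $1-2e^{-r}$, and we work on this event.

\paragraph{Conclusion.}
Since $D=O(\sqrt n)$, the terms $D\up(\Delta)$, $D\low(\Delta)$, and $U\low(D^\top U)$ are all $O(\sqrt r)$. Identity \eqref{eq:last} now says that $\Xi=H_TU+O(\sqrt r)$, whence
\begin{align*}
\Xi^\top U=U^\top H_TU+O(\sqrt r)=O(\sqrt r).
\end{align*}
Substituting into \eqref{eq:error} gives
\begin{align*}
H_0U=Z+UZ^\top U+O(\sqrt r)=Z+U\Gamma+O(\sqrt r).
\end{align*}
By \eqref{eq:reduction}, $\max_t\norm{x_t-y_t}\le\norm{X-Y}=O(\sqrt r)$. The coupling does not depend on $r$, so the theorem is proved. \qed

\subsection{Proof of General Upper Bound (Theorem~\ref{thm:general})}

Write $\ell=\log_2(2T)$ and $\rho=\sqrt T+\sqrt r$, so that $1\le\rho\le2\sqrt n$. Let $\tau=c_0\rho$ for a large universal constant $c_0$. Let $\cE$ be the event $\normop{\Delta}\le1$, on which $\normop{U}^2\le2$.

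\paragraph{High Probability Bounds.}
Fix unit vectors $a,b\in\bbR^T$. Then
\begin{align*}
a^\top\low(\Xi^\top U)\,b=\sum_s\ip{\xi_s}{v_s}, \qquad v_s\coloneqq a_s\Big(\tfrac12b_su_s+\sum_{t<s}b_tu_t\Big),
\end{align*}
and $\sum_s\norm{v_s}^2\le\normop{U}^2$. Each $v_s$ is a function of $(A,\xi_{<s})$. Integrating out $\xi_T,\dots,\xi_1$ in turn shows that
\begin{align*}
\E\exp\Big(\lambda\sum_s\ip{\xi_s}{v_s}-\frac{\lambda^2}{2}\sum_s\norm{v_s}^2\Big)=1 \qquad\text{for all }\lambda\in\bbR.
\end{align*}
Markov's inequality with $\lambda=\pm\tau/2$ gives $\bPr[\,|a^\top\low(\Xi^\top U)b|>\tau,\ \cE\,]\le2e^{-\tau^2/4}$. The same holds with $Z$ in place of $\Xi$, because $v_s$ is a function of $z_{<s}$. Given $U$, the variable $a^\top U^\top H_TUb$ is centered Gaussian, with variance at most $8$ on $\cE$. It therefore satisfies the corresponding bound with $2e^{-\tau^2/16}$.

By Lemmas~\ref{lem:gauss} and~\ref{lem:net}, outside an event of probability at most $4e^{-\tau^2/2}+6\cdot81^Te^{-\tau^2/16}\le e^{-r}$,
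\begin{align*}
\normop{H_0},\ \normop{Z},\ \normop{\Xi}&\lesssim\sqrt n,\\
\normop{\low(D^\top U)},\ \normop{U^\top H_TU}&\lesssim\rho \qquad\text{whenever $\cE$ holds.}
\end{align*}

\paragraph{Conclusion.}
Put $\varepsilon=\rho+\ell\sqrt n\normop{\Delta}$, and suppose first that $\cE$ holds. By Lemma~\ref{lem:triangle} and the bounds above, the terms $D\up(\Delta)$, $D\low(\Delta)$, and $U\low(D^\top U)$ have spectral norm $\lesssim\varepsilon$. Identity \eqref{eq:last} gives $\normop{\Xi-H_TU}\lesssim\varepsilon$, and hence $\normop{\Xi^\top U}\lesssim\varepsilon$. The claim follows from \eqref{eq:error}.

If $\cE$ fails, then $\normop{\Delta}>1$ and $\normop{U}^2\le2\normop{\Delta}$. In this case each of $H_0U$, $Z$, and $UZ^\top U$ has spectral norm $\lesssim\sqrt n\normop{\Delta}\le\varepsilon$. \qed

\subsection{Proof of Refined Upper Bound (Theorem~\ref{thm:refined})}

Keep the notation $\ell,\rho,\tau$, and set $\sigma=(1+\normop{S})^{1/2}$. Then $1\le\ell\le\Lambda$ and $1\le\sigma^2\le2+\psi_2/\sqrt n$. We bound the two terms in \eqref{eq:reduction}.

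\paragraph{Fluctuation Term.}
By \eqref{eq:LipU}, the matrix $N=[n^{-1/2}Z,U]$ is a $(\Lambda/\sqrt n)$-Lipschitz function of $Z$. It also satisfies $\E\norm{Na}^2\le\sigma^2\norm a^2$ for all $a\in\bbR^{2T}$. Apply Lemma~\ref{lem:square} to $N(a\pm b)$ for unit vectors $a,b$, polarize, and use Lemma~\ref{lem:net}. Outside an event of probability at most $4\cdot81^{2T}e^{-\tau^2/2}\le e^{-r}$, we obtain
\begin{align*}
\delta\coloneqq\sqrt n\,\normop{N^\top N-\E[N^\top N]}\lesssim\sigma\Lambda\rho+\frac{\Lambda^2\rho^2}{\sqrt n}\lesssim\Lambda\rho(\sigma+\Lambda).
\end{align*}
The blocks of $N^\top N$ give
\begin{align*}
\sqrt n\normop{\Delta}\le\psi_2+\delta, \qquad \normop{Z^\top U-\Gamma}\le\delta, \qquad \normop{U}^2\le\sigma^2+\frac{\delta}{\sqrt n}\lesssim(\sigma+\Lambda)^2.
\end{align*}
By Theorem~\ref{thm:general}, outside a further event of probability at most $e^{-r}$,
\begin{align*}
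\normop{H_0U-Z-U\Gamma}&\lesssim\rho+\ell(\psi_2+\delta)+(\sigma+\Lambda)\delta\\
&\lesssim\Lambda\psi_2+\Lambda\rho(\sigma^2+\Lambda^2)\lesssim\Lambda\psi_2+\Lambda^3\rho.
\end{align*}
The last step uses $\rho\sigma^2\le2\rho+2\psi_2$.

\paragraph{Mismatch Term.}
As a function of $Z$, the matrix $M(Y)-G(Y)$ has Lipschitz constant at most $\sqrt T(L_m+L_g)(1+L_m)^{T-1}\normop{\Omega}$. By \eqref{eq:Gamma}, the Lipschitz constant of $F(Y)B=U\Gamma\Omega$ is at most $\sigma\normop{\Omega}$ times the constant in \eqref{eq:LipU}. The sum of these constants is at most $\Lambda\sigma\norm{\Omega}$. By Lemma~\ref{lem:gauss}(a), outside an event of probability at most $e^{-r}$,
\begin{align*}
\norm{M(Y)-G(Y)-F(Y)B}\le\big(\psi_1+\Lambda\sigma\sqrt{2r}\big)\norm{\Omega}\lesssim(\psi_1+\Lambda\psi_2+\Lambda\rho)\norm{\Omega}.
\end{align*}

Finally, Lemma~\ref{lem:gauss}(b) gives $\bPr[\normop{A}>4]\le2e^{-n}\le2e^{-r}$. The exceptional probabilities add up to at most $5e^{-r}$, and \eqref{eq:reduction} completes the proof. \qed

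\section{Further Technical Results}

All of the results in this section are standard. The first is quoted and the others are proved.

\subsection{Gaussian Concentration}

\begin{lemma}[{\cite[Theorems~3.20 and~5.6]{blm}, \cite[Theorems~II.11 and~II.13]{ds}}]\label{lem:gauss}
Let $\tau\ge0$.
\begin{enumerate}
\item[(a)] If $\phi$ is a real $K$-Lipschitz function of a standard Gaussian vector, then $\var(\phi)\le K^2$ and $\bPr[\phi>\E\phi+K\tau]\le e^{-\tau^2/2}$.
\item[(b)] If $A\sim\GOE(n)$, then $\bPr[\normop{A}>2+\tau\sqrt{2/n}]\le2e^{-\tau^2/2}$.
\item[(c)] If $Z\in\bbR^{n\times T}$ has independent standard Gaussian entries, then $\bPr[\normop{Z}>\sqrt n+\sqrt T+\tau]\le e^{-\tau^2/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:square}
Let $p$ be a $K$-Lipschitz function of a standard Gaussian vector, with values in a Euclidean space. For every $\tau\ge0$, with probability at least $1-2e^{-\tau^2/2}$,
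\begin{align*}
\big|\norm p^2-\E\norm p^2\big|\le2K\tau\,(\E\norm p^2)^{1/2}+K^2(\tau^2+1).
\end{align*}
\end{lemma}
\begin{proof}
Put $\phi=\norm p$ and $\mu=\E\phi\le(\E\phi^2)^{1/2}$. Then $\phi^2-\E\phi^2=2\mu(\phi-\mu)+(\phi-\mu)^2-\var(\phi)$. Apply Lemma~\ref{lem:gauss}(a) to $\pm\phi$.
\end{proof}

\subsection{Stability of Discrete-Time Systems}

The following discrete Gr\"onwall inequality takes the place of the two stability lemmas in \cite{reeves}.

\begin{lemma}\label{lem:stability}
Let $h(V)=[h_1,h_2(v_1),\dots,h_T(v_{<T})]$, where each $h_t$ is $K$-Lipschitz. For all $V,V'\in\bbR^{n\times T}$,
\begin{align*}
\norm{V-V'}\le(1+K)^{T-1}\norm{(V-h(V))-(V'-h(V'))}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\varepsilon$ be the norm on the right, and let $\delta_t$ be the norm of the first $t$ columns of $V-V'$. The triangle inequality gives $\delta_t\le\varepsilon+K\sum_{s<t}\delta_s$. By induction, $\delta_t\le(1+K)^{t-1}\varepsilon$.
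\end{proof}

\subsection{Spectral Norm Bounds}

The last two lemmas are used only for Theorems~\ref{thm:general} and~\ref{thm:refined}.

\begin{lemma}\label{lem:net}
Let $V$ be a random $k\times k$ matrix and let $\cE$ be an event. If $\bPr[\,|a^\top Vb|>\tau,\ \cE\,]\le\eta$ for all unit vectors $a,b$, then $\bPr[\,\normop{V}>2\tau,\ \cE\,]\le81^k\eta$.
\end{lemma}
\begin{proof}
The unit sphere has a $1/4$-net with at most $9^k$ points \cite[Corollary~4.2.13]{vershynin}. Moving $a$ and $b$ to their nearest net points changes $a^\top Vb$ by at most $\normop{V}/2$. Take a union bound over pairs of net points.
\end{proof}

\begin{lemma}[Triangular Truncation; see \cite{kp}]\label{lem:triangle}
For a $T\times T$ matrix $V$, both $\up(V)$ and $\low(V)$ have spectral norm at most $2\log_2(2T)\normop{V}$.
\end{lemma}
\begin{proof}
Number the indices $0,\dots,T-1$ in binary, and group the positions $s<t$ by the leading bit in which $s$ and $t$ differ. There are $\lceil\log_2T\rceil$ groups. Each consists of submatrices of $V$ with disjoint rows and disjoint columns, one for each common prefix. Each group therefore has spectral norm at most $\normop{V}$, and so does the diagonal. Summing proves the claim for $\up(V)$, and transposing proves it for $\low(V)$.
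\end{proof}

\end{document}
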